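# Test-Agnostic Long-tail Recognition: The Monte Carlo Error of DirMixE Is Free of Model Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** DirMixE trains $K$ experts on $N$ examples from $C$ classes, using $M$ label distributions sampled from a Dirichlet mixture. In the generalization bound of Yang et al., this sampling costs about $\sqrt{\nu\hat V_+/M}$ plus a term of order $\nu/M$. Here $\nu$ is the complexity of the network and $\hat V_+$ is the empirical semi-variance. That bound assumes a bounded loss and a semi-variance comparable to the variance. We prove that, up to logarithms, $\nu$ can be replaced by $KC$ in both terms, and that both assumptions can be dropped. The new Monte Carlo bound holds simultaneously for all logit functions and all training sets. Lower bounds show that, for a fixed number of experts, both of its terms are optimal in $C$ and $M$ up to logarithms.

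## 1 Introduction

A classifier trained on long-tailed data is often deployed under unknown class frequencies. Test-agnostic long-tail recognition [3] asks for good performance across many such frequencies. DirMixE [1] draws label distributions from a Dirichlet mixture, assigns one expert to each component, and minimizes the mean plus a multiple of the semi-variance of the resulting losses.

The main guarantee for this method is Theorem 3 of [1]. For a class with covering numbers $(r/\epsilon)^\nu$, and with logarithms omitted, it reads

$$
R\ \lesssim\ \hat R+\sqrt{\frac{\nu\hat V_+}{M}}+\rho^{\mathcal M}\frac{\nu}{M}+\rho^{\mathcal I}\sqrt{\frac{\nu}{N}}+\Delta^{\mathcal M}+\Delta^{\mathcal I}+\mathfrak{Err}_{approx}. \tag{1}
$$

Here $\rho^{\mathcal M},\rho^{\mathcal I}$ are loss thresholds, $\Delta^{\mathcal M},\Delta^{\mathcal I}$ pay for exceeding them, and the last term accounts for a change of meta-distribution. According to (1), a larger network needs proportionally more sampled label distributions. We show that it does not.

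First, we prove that the loss of each expert has variance at most $2e-1$ times its semi-variance (Theorem 1). In [1] such a comparison is a hypothesis, supported by calculations for particular loss distributions.

Secondly, we bound the Monte Carlo error by $\tilde O\big(\sqrt{KC\hat V_+/M}+KC/M\big)$ for fixed mixture weights, uniformly over all models and training sets (Theorem 2). This gives a generalization bound in which $\nu$ is paid only against $N$ (Theorem 3).

Finally, we show that neither Monte Carlo term can be improved by a power of $C$ or $M$ (Theorem 4).

## 2 Related Work

**Test-agnostic Recognition.** The loss studied here comes from logit adjustment [2], and the multi-expert setting from SADE [3]. The closest earlier result is (1), and we know of no later improvement of it. The sampling model, the semi-variance penalty and the use of loss thresholds are all due to [1].

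**Variance-based Bounds.** Empirical Bernstein inequalities [4] and local Rademacher complexities [5] give variance-dependent bounds in terms of the complexity of the class. The proof of (1) applies [4] to a cover of the network class, which is how $\nu$ enters the terms in $M$.

**Convex Hulls.** As a function of the label distribution, the training loss lies in the convex hull of a $C$-parameter family. This already suggests a model-free rate $\sqrt{C/M}$, but not one that shrinks with the variance. For the hull of a class with covering exponent $d$, the general localized bounds scale like the standard deviation raised to the power $2/(2+d)$ [6]. That gives almost no localization when $d$ is large. We obtain the first power.

**Log-concavity.** Paouris and Valettas [7, Section 5] derive small deviation bounds from the fact that a convex function of a log-concave vector has a log-concave distribution function. Theorem 1 uses their idea.

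## 3 Problem Formulation

There are $C\ge2$ classes with positive training frequencies $\pi_j$. A model $f=(f^{(1)},\dots,f^{(K)})$ consists of $K$ logit functions. For logits $v\in\mathbb R^C$, a label $y$ and a label distribution $P$, the loss used in [1] is

$$
\ell(v,y;P)=\log\sum_{j=1}^C e^{v_j}\frac{\pi_j}{P_j}-\log\Big(e^{v_y}\frac{\pi_y}{P_y}\Big).
$$

**Sampling.** Under the meta-distribution $\mathcal E$, the index $\xi$ equals $k$ with probability $p_k>0$, and then $P\sim\mathsf{Dir}(\alpha^{(\xi)})$. The sample $\mathcal P=\{(\xi_m,P_m)\}_{m=1}^M$ is i.i.d. from $\mathcal E$. The training set $\mathcal S=\{(x_i,y_i)\}_{i=1}^N$ is i.i.d. from $\mathcal D$. Put

$$
p_{\min}=\min_kp_k,\qquad a=\min\Big\{\tfrac12,\ \min_{k,j}\alpha^{(k)}_j\Big\}.
$$

**Risks.** Let $\bar\ell_f(x,y)=\mathbb E_{\mathcal E}\,\ell(f^{(\xi)}(x),y;P)$ and $\hat\ell_m=\frac1N\sum_i\ell(f^{(\xi_m)}(x_i),y_i;P_m)$. Define

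$$
R(f)=\mathbb E_{\mathcal D}\bar\ell_f,\qquad R_{\mathcal S}(f)=\frac1N\sum_i\bar\ell_f(x_i,y_i),\qquad \hat R(f)=\frac1M\sum_m\hat\ell_m,
$$

$$
\hat V(f)=\frac1M\sum_m(\hat\ell_m-\hat R)^2,\qquad \hat V_+(f)=\frac1M\sum_m(\hat\ell_m-\hat R)_+^2 .
$$

**Goal.** We want to bound $R-\hat R$ uniformly in $f$. It is the sum of the *data error* $R-R_{\mathcal S}$ and the *Monte Carlo error* $R_{\mathcal S}-\hat R$.

## 4 Theoretical Analysis

Throughout, $c$ is a positive constant that depends only on $a$ and may change between occurrences. We write $A\lesssim B$ for $A\le cB$, and $A\asymp B$ if both directions hold. The proofs are in the appendices.

### 4.1 Comparing Variance and Semi-Variance

**Theorem 1 (Automatic Comparability).** *Fix an expert, a training set and any Dirichlet law. Let $Z$ be the expert's average training loss at a random $P$ from this law. Then*

$$
\operatorname{Var}(Z)\le(2e-1)\,\mathbb E(Z-\mathbb EZ)_+^2 .
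$$

### 4.2 Generalization Ability of DirMixE

Write

$$
\hat V_\star(f)=\min\{\hat V(f),\ \hat V_+(f)/p_{\min}\},\qquad L=\log(eKCM/\delta).
$$

For the three equally weighted experts used in [1], $\hat V_\star\le3\hat V_+$. For arbitrary weights, $\hat V_\star$ is of order $\hat V_+$ whenever $\hat V$ is.

**Theorem 2 (Model-free Monte Carlo Error).** *Let $\delta\in(0,1)$ and $Mp_{\min}\ge24L$. With probability at least $1-\delta/2$ over $\mathcal P$, every finite training set $\mathcal S$ and every model $f$ satisfy*

$$
|R_{\mathcal S}(f)-\hat R(f)|\ \le\ \mathfrak{Err}_{MC}(f):=cL\sqrt{\frac{KC\,\hat V_\star(f)}{M}}+\frac{cKCL^3}{M}.
$$

**Theorem 3 (Generalization Bound).** *Let $\delta\in(0,1)$, $Mp_{\min}\ge24L$ and $\rho>0$. Suppose that $\mathcal F$ has a $(1/N)$-cover of size at most $(rN)^\nu$ in the norm $\max_{k,j}\sup_x|f^{(k)}_j(x)|$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

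$$
R(f)\le\hat R(f)+\mathfrak{Err}_{MC}(f)+\rho\sqrt{\frac{\nu\log(rN)+\log(2/\delta)}{2N}}+\frac4N+\mathbb E_{\mathcal D}(\bar\ell_f-\rho)_+ .
$$

**Remark 1 (Comparison with (1)).** If $\bar\ell_f\le B$ and $\Pr(\bar\ell_f>\rho)\le p^{\mathcal I}$, as on the induced subclass of [1], the last term is at most $Bp^{\mathcal I}$. The data error therefore has the same order as in (1). The Monte Carlo part changes in three ways.

- $KC$ replaces $\nu$. Any class with free output biases has $\nu\ge KC$, and for deep networks $\nu$ is far larger.
- No comparability assumption is needed, and $\Delta^{\mathcal M}$ disappears.
- The loss need not be bounded. This matters because $\ell\to\infty$ as $P_j\to0$ for $j\ne y$. The hypothesis $\ell\le B$ in [1] therefore fails under every Dirichlet law.

**Remark 2 (Meta-distribution Shift).** The loss is 1-Lipschitz in $P$ for Hilbert's metric $\max_{i,j}\log\frac{P_iP'_j}{P_jP'_i}$. Suppose the test meta-distribution has the same weights but arbitrary components $\mathcal E'_k$. Then Theorem 3 holds for its risk after adding $\sum_kp_kW_1(\mathsf{Dir}(\alpha^{(k)}),\mathcal E_k')$, where $W_1$ is the Wasserstein distance for that metric.

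### 4.3 Tightness of the Bound

**Theorem 4 (Lower Bounds).** *Let $K=1$, $\alpha=(\frac12,\dots,\frac12)$ and $M\ge C\ge3$. There is an absolute constant $c_0>0$ with the following properties. In each case $\mathcal S$ is fixed, and $f$ is chosen by a randomized rule after seeing $\mathcal P$.*

*(a) For each rational $\eta\in(0,1]$, there are $\mathcal S,f$ with $\mathbb E[R_{\mathcal S}-\hat R]\ge c_0\eta\sqrt{C/M}$ and $\mathbb E\hat V\le\eta^2/c_0$.*

*(b) For each $\eta\in(0,c_0]$, there are $\mathcal S,f$ with $\mathbb E[R_{\mathcal S}-\hat R]\ge c_0\eta\,C/M$ and $\mathbb E\hat V\le6\eta^4C/M$.*

Suppose a uniform bound $A_1\sqrt{C\hat V/M}+A_2C/M$ holds in expectation. Part (a) forces $A_1\gtrsim1$ unless $A_2\gtrsim\sqrt{M/C}$. Part (b) forces $A_2\gtrsim1/(1+A_1)$. Theorem 2 has $A_1\asymp L$ and $A_2\asymp L^3$, so each term is optimal up to logarithms. This remains true if the full variance is allowed in place of the semi-variance.

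### 4.4 Discussions

#### 4.4.1 What Is New

Averaging over examples can make the variance of the loss much smaller than the variances of the individual losses. A bound for each example therefore does not directly give Theorem 2.

We bound the sampling error of one example by a sum of $C$ sensitivities (Lemma 5). We then bound these sensitivities by second derivatives of one-dimensional conditional expectations (Lemma 2). These derivatives are nonnegative, so they cannot cancel across examples, and they force the averaged loss to have variance (Lemma 3).

The argument covers Dirichlet parameters below one, where $1/P_j$ has infinite mean. Such parameters occur in the ImageNet-LT and iNaturalist settings of [1].

#### 4.4.2 Existing Results Used in the Proofs

Besides the Hoeffding, Bernstein and Chernoff inequalities, we use the following results. Here $\hat{\mathbb E}$ averages over $n$ i.i.d. points $u^{(m)}$, and $\varepsilon_m$ are independent uniform signs.

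- **(T1)** [8] Marginals of log-concave functions are log-concave.
- **(T2)** ([9], with tensorization.) If $u$ has independent coordinates with log-concave densities, then $\operatorname{Var}h(u)\le12\sum_j\operatorname{Var}(u_j)\,\mathbb E(\partial_jh)^2$.
- **(T3)** [5, Theorem 2.1] Let a countable class take values in $[0,b]$ and have variances at most $v$. With probability at least $1-e^{-x}$,
$$\sup_h(\mathbb Eh-\hat{\mathbb E}h)\le4\,\mathbb E\sup_h\frac1n\sum_m\varepsilon_mh(u^{(m)})+\sqrt{\frac{2vx}{n}}+\frac{4bx}{3n}.$$
- **(T4)** [10, Theorem 4.12] Composing a class with a $\lambda$-Lipschitz function that vanishes at $0$ multiplies $\mathbb E\sup_h|\sum_m\varepsilon_mh(u^{(m)})|$ by at most $2\lambda$.

Lemma 1 is equivalent to a bound on a ratio of Bessel functions, and its proof is a Riccati comparison of the kind used in [11]. Splitting sorted coordinates into dyadic blocks, as in Lemma 5, is a standard chaining device.

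#### 4.4.3 Limitations

We have not optimized the logarithms or the dependence on $K$ and $p_{\min}$. The constant from our proof grows quickly as $a\to0$, so the result gives rates and not numerical certificates. Our $1/M$ term does not carry the factor $\rho^{\mathcal M}$. It improves on the corresponding term of (1) when $\rho^{\mathcal M}\nu$ exceeds $KC$ by logarithmic factors.

## 5 Conclusion

For a fixed meta-distribution, the number of label distributions that DirMixE needs is governed by the number of classes and the observed semi-variance. One sample $\mathcal P$ serves every architecture and every training set, including fully fine-tuned foundation models.

## Appendix A. Basic Definitions

Appendices A–D concern one component $\mathsf{Dir}(\alpha)$. Write $P_j=G_j/\sum_iG_i$ with independent $G_j\sim\mathrm{Gamma}(\alpha_j,1)$, and set

$$
X_j=\alpha_j/G_j,\qquad u_j=\log X_j,\qquad\sigma_j=\alpha_j^{-1/2},\qquad\phi_z(u)=\log\sum_je^{z_j+u_j}.
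$$

With $z_j=v_j+\log(\pi_j/\alpha_j)$, the loss equals $\phi_z(u)-z_y-u_y$. Every average training loss therefore belongs to the class $\mathcal G$ of functions

$$
g(u)=\sum_i\omega_i\big(\phi_{z_i}(u)-z_{i,y_i}-u_{y_i}\big),
$$

where $\omega$ is a finite probability vector. Each $g$ is convex and has $\|\nabla g\|_1\le2$. For measurability one may restrict to rational parameters, since the final inequalities extend by continuity.

The density of $u_j$ is log-concave. By Stirling's formula it is

$$
\varrho_j(t)\asymp\sigma_j^{-1}\exp\big(-\alpha_j(t+e^{-t}-1)\big).
$$

The convex function $\alpha_j(t+e^{-t}-1)$ vanishes at $0$ and is $\asymp1$ at $\pm\sigma_j$. Hence

$$
\varrho_j\asymp\sigma_j^{-1}\text{ on }[-\sigma_j,\sigma_j],\qquad\Pr(|u_j|>t)\lesssim e^{-t/(c\sigma_j)},\qquad\operatorname{Var}(u_j)\asymp\sigma_j^2\lesssim1. \tag{2}
$$

By (T2),

$$
\operatorname{Var}h(u)\lesssim\sum_j\sigma_j^2\,\mathbb E(\partial_jh)^2. \tag{3}
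$$

In particular, $V(g):=\operatorname{Var}g(u)\lesssim1$ on $\mathcal G$.

Call $j$ *heavy* if $\alpha_j\le3$ and *light* otherwise. For heavy $j$, we have $\sigma_j\asymp1$ and $\varrho_j(t)\asymp e^{-\alpha_jt}$ on $t\ge0$. For light $j$, we have $\mathbb EX_j^2\le9/2$. In both cases $\mathbb E[1/X_j]=1$.

Let $g_j(t)=\mathbb E[g(u)\mid u_j=t]$, and let $\operatorname{sd}$ denote standard deviation. The variables $g_j(u_j)-\mathbb Eg$ are projections of $g-\mathbb Eg$ onto mutually orthogonal subspaces of $L_2$. By Cauchy–Schwarz,

$$
\Sigma(g):=\sum_j\operatorname{sd}(g_j(u_j))\le\sqrt{C\,V(g)}. \tag{4}
$$

Finally, let $W=\nabla\phi_z(u)$, which is a probability vector, and define

$$
\kappa_j(z)=\sigma_j\operatorname{sd}(W_j),\qquad\mathcal K(g)=\sum_i\omega_i\sum_j\kappa_j(z_i).
$$

The last quantity refers to a fixed representation of $g$.

## Appendix B. Proof of Theorem 1

We have $Z=g(u)$ with $g$ convex, and we may assume that $Z$ is not constant. By (T1), $H(t)=\Pr(Z\le t)$ is log-concave, and so is $I(t)=\int_{-\infty}^tH=\mathbb E(t-Z)_+$.

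Put $\mu=\mathbb EZ$, $m=I(\mu)$ and $h=H(\mu)$. The right derivative of $\log I$ at $\mu$ is $h/m$, so $I(t)\le me^{(t-\mu)h/m}$. Thus

$$
\mathbb E(\mu-Z)_+^2=2\int_{-\infty}^\mu I\le\frac{2m^2}{h}.
$$

Since $m=\mathbb E(Z-\mu)_+$, Cauchy–Schwarz gives $m^2\le(1-h)\mathbb E(Z-\mu)_+^2$. The variable $H(Z)$ stochastically dominates a uniform variable, so Jensen's inequality gives $\log h\ge\mathbb E\log H(Z)\ge-1$. Therefore $\mathbb E(\mu-Z)_+^2\le2(e-1)\mathbb E(Z-\mu)_+^2$. Adding the upper semi-variance to both sides finishes the proof. ∎

## Appendix C. Bounding the Sensitivities by the Variance

**Lemma 1.** *Let $G\sim\mathrm{Gamma}(\alpha,1)$, $0<a\le\min(\alpha,\frac12)$ and $\Psi(\lambda)=-\log\mathbb Ee^{-\lambda/G}$. Then $\lambda\Psi'(\lambda)\ge a\Psi(\lambda)$ for all $\lambda>0$.*

*Proof.* Let $y=e^{-\Psi}$. Integrating $\frac d{dx}\big(x^{\alpha-1}e^{-x-\lambda/x}\big)$ over $(0,\infty)$ gives $\lambda y''=y+(\alpha-1)y'$. So $\psi=\lambda\Psi'>0$ satisfies $\lambda\psi'=\psi^2+\alpha\psi-\lambda$. Put

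$$
\Theta=\lambda\psi'-a\psi=\psi^2+(\alpha-a)\psi-\lambda\ \ge-\lambda .
$$

Differentiating, and then eliminating $\lambda$ by this identity, gives

$$
\lambda\Theta'=(2\psi+1+\alpha-a)\Theta+(2a-1)\psi^2-(\alpha-a)(1-a)\psi\le(2\psi+1+\alpha-a)\Theta .
$$

Hence $\Theta\lambda^{-(1+\alpha-a)}e^{-2\Psi}$ is nonincreasing. It is at least $-\lambda^{-(\alpha-a)}e^{-2\Psi}$, which tends to $0$ as $\lambda\to\infty$. So $\Theta\ge0$ everywhere, that is, $\psi'\ge a\Psi'$. Integrate from $\epsilon$ to $\lambda$, use $\psi(\epsilon)\ge0$, and let $\epsilon\to0$. ∎

**Normalization.** Fix $z$ and put $w_j=e^{z_j}$, $Y_j=w_jX_j$ and $s_j=-\log\mathbb Ee^{-Y_j}$. Adding a constant to $z$ leaves $W$ unchanged, so we may arrange that $\sum_js_j=1$. Then $w_j\le1$, because

$$
e^{-1}\le\mathbb Ee^{-Y_j}\le\mathbb E\frac1{eY_j}=\frac1{ew_j}.
$$

Define

$$
b_j=\|\min(1,Y_j)\|_2,\qquad q_j=\sigma_j^2b_j(1-s_j),\qquad\Phi(x)=\frac{x}{(1+x)^2}.
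$$

**Lemma 2.** *Under this normalization:*

*(a) $\sum_j\kappa_j(z)\lesssim\sum_jq_j$.*

*(b) $\mathbb E[W_j(1-W_j)\mid u_j=t]\gtrsim(1-s_j)\,\Phi(w_je^t)$ for all $j$ and $t$.*

*Proof.* For nonempty $J\subseteq[C]$, let $T_J=\sum_{j\in J}Y_j$, $s_J=\sum_{j\in J}s_j$ and $\Psi_J(\lambda)=-\log\mathbb Ee^{-\lambda T_J}$. By independence and Lemma 1, $\lambda\Psi_J'\ge a\Psi_J$. Hence $\Psi_J(\lambda)\ge s_J\lambda^a$ for $\lambda\ge1$, and

$$
\mathbb ET_J^{-4}=\frac16\int_0^\infty\lambda^3e^{-\Psi_J(\lambda)}\,d\lambda\lesssim1\qquad\text{if }s_J\ge\tfrac12. \tag{5}
$$

For every $J$,

$$
\mathbb E\min(T_J,1/T_J)\ge\mathbb E[T_Je^{-T_J}]=\Psi_J'(1)e^{-s_J}\ge as_J/e. \tag{6}
$$

*Part (b).* Take $J=[C]\setminus\{j\}$, so that $W_j(1-W_j)=\Phi(Y_j/T_J)$. Since $|d\log\Phi/d\log x|\le1$, we have $\Phi(x/T)\ge\Phi(x)\min(T,1/T)$. Now apply (6).

*Part (a), Step 1.* We claim that

$$
\|W_j\|_2\lesssim b_j,\qquad\|W_iW_j\|_2\lesssim b_ib_j\quad(i\ne j). \tag{7}
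$$

If $j\notin J$, then $W_j\le(1+1/T_J)\min(1,Y_j)$. When the indices involved have $s_i,s_j\le\frac14$, take $J$ to be their complement and use (5) and independence. When $s_j>\frac14$, we have $b_j\ge1-e^{-s_j}\ge\frac15$, so $W_j\le5b_j$ pointwise. This settles the remaining cases.

*Step 2.* Let $\mathcal A$ be the set of heavy indices with $s_j\le\frac14$, and let $\mathcal B$ be its complement. We claim that

$$
b_j\lesssim s_j\qquad(j\in\mathcal B). \tag{8}
$$

This is clear if $s_j>\frac14$. For light $j$, we have $b_j\le w_j\|X_j\|_2\lesssim w_j$. Markov's inequality for $1/X_j$ gives $\Pr(X_j\ge\frac12)\ge\frac12$. Thus $s_j\ge\mathbb E(1-e^{-Y_j})\ge\frac12(1-e^{-w_j/2})\gtrsim w_j$, which proves (8).

*Step 3.* For $j\in\mathcal A$, (7) gives $\kappa_j\lesssim b_j\lesssim q_j$.

For $j\in\mathcal B$, note that $\partial_iW_j=-W_iW_j$ for $i\neq j$, and $\partial_jW_j=\sum_{i\ne j}W_iW_j$. By (3) and (7),

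$$
\kappa_j\lesssim\sigma_j\sum_{i\ne j}(\sigma_i+\sigma_j)\|W_iW_j\|_2\lesssim\sum_{i\ne j}(\sigma_i^2+\sigma_j^2)\,b_ib_j .
$$

Summing over $j\in\mathcal B$ gives

$$
\sum_{j\in\mathcal B}\kappa_j\lesssim\sum_{i=1}^C\sigma_i^2b_i\sum_{j\in\mathcal B\setminus\{i\}}b_j+\Big(\sum_{j\in\mathcal B}\sigma_j^2b_j\Big)\sum_{i\in\mathcal A}b_i .
$$

By (8), $\sum_{j\in\mathcal B\setminus\{i\}}b_j\lesssim1-s_i$ and $\sum_{j\in\mathcal B}\sigma_j^2b_j\lesssim1$. Both terms are therefore $\lesssim\sum_iq_i$. ∎

**Lemma 3.** *For every $g\in\mathcal G$ and $L\ge1$, we have $\mathcal K(g)\lesssim\sqrt L\,\Sigma(g)+Ce^{-L}$.*

*Proof.* Let $w_{ij},s_{ij},b_{ij},q_{ij}$ be the normalized quantities for $z_i$. By Lemma 2(a), it suffices to show for each $j$ that

$$
\sum_i\omega_iq_{ij}\lesssim\sqrt L\operatorname{sd}(g_j)+e^{-L}. \tag{9}
$$

Put $\zeta(t)=\sum_i\omega_i(1-s_{ij})\Phi(w_{ij}e^t)\le\frac14$. Lemma 2(b) gives $g_j''\gtrsim\zeta$. Also $\zeta(t')\ge e^{-|t-t'|}\zeta(t)$.

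We use an elementary fact. If $h''\ge m\ge0$ on an interval of length $d$, then over that interval

$$
\int(h-\beta)^2\ge\frac{m^2d^5}{720}\qquad\text{for every constant }\beta. \tag{10}
$$

To see this, rescale to $[0,1]$ and let $\chi=t^2(1-t)^2$. Then $\int(h-\beta)\chi''=\int h''\chi\ge m/30$, while $\int(\chi'')^2=4/5$.

*Light $j$.* Applying (10) on $[0,\sigma_j]$ and using (2) gives $\operatorname{sd}(g_j)\gtrsim\sigma_j^2\zeta(0)$. Since $b_{ij}\lesssim w_{ij}\le4\Phi(w_{ij})$, (9) follows.

*Heavy $j$.* Applying (10) on each interval $[l,l+1]$, for integers $l\ge0$, gives

$$
\operatorname{Var}(g_j)\gtrsim\sum_{l\ge0}e^{-\alpha_jl}\zeta(l)^2 .
$$

Splitting the range of $u_j$ into these intervals and the negative half-line gives $b_{ij}^2\lesssim\sum_{l\ge0}e^{-\alpha_jl}\min(1,w_{ij}e^l)^2$.

Let $l_0=\lceil\log(1/w_{ij})\rceil$. The terms with $l>l_0$ sum to at most a constant times the term $l=l_0$. For $l\le l_0$ we have $w_{ij}e^l\le e$, and so $\min(1,w_{ij}e^l)\lesssim\Phi(w_{ij}e^l)$. Thus $b_{ij}\lesssim\sum_le^{-\alpha_jl/2}\Phi(w_{ij}e^l)$, and

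$$
\sum_i\omega_iq_{ij}\lesssim\sum_{l\ge0}e^{-\alpha_jl/2}\zeta(l).
$$

By Cauchy–Schwarz, the terms with $l\le2L/a$ contribute $\lesssim\sqrt L\operatorname{sd}(g_j)$. The other terms contribute $\lesssim e^{-L}$. ∎

## Appendix D. Uniform Concentration for One Expert

Let $u^{(1)},\dots,u^{(n)}$ be independent copies of $u$, and let $L\ge\log(eCn)$ be arbitrary. For *fixed* signs $\varepsilon_m$, write

$$
\Delta(h)=\frac1n\sum_m\varepsilon_m\big(h(u^{(m)})-\mathbb Eh\big).
$$

Let $\mathbb E_B$ integrate out the coordinates in $B$, and put $F(u)=2\|u\|_\infty+2\mathbb E\|u\|_\infty$. If $h$ is 2-Lipschitz in $\ell_\infty$, then $|h-\mathbb E_Bh|\le F$.

By (2), $\Pr(\|u\|_\infty>t)\lesssim Ce^{-t/c}$. So $\|F\|_2\lesssim L$, and we can choose $\Lambda=cL$ such that the box $Q=[-\Lambda,\Lambda]^C$ satisfies

$$
F\le5\Lambda\text{ on }Q,\qquad\mathbb E\big[(1+F)^2\mathbf 1_{Q^c}\big]\le e^{-5L}. \tag{11}
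$$

The event $\Omega$ that all $n$ points lie in $Q$ fails with probability at most $e^{-4L}$.

### D.1 Finite-dimensional Families

**Lemma 4.** *Let $\mathcal H$ be a class of centered functions with $|h|\le F$. Suppose it contains a $(c/n)$-net for the supremum norm on $Q$ of size at most $e^D$, where $D\ge L$. On $\Omega$, outside an event of probability $e^{-4L}$,*

$$
|\Delta(h)|\lesssim\|h\|_2\sqrt{D/n}+LD/n\qquad\text{for all }h\in\mathcal H .
$$

*Proof.* For each net element $h'$, apply Bernstein's inequality to $h'\mathbf 1_Q$ with failure probability $2e^{-6D}$, and take a union bound. By (11), $|h'\mathbf 1_Q|\le5\Lambda$ and $|\mathbb Eh'\mathbf 1_Q|\le1/n$. If $h'$ approximates $h$, then $\|h'\mathbf 1_Q\|_2\le\|h\|_2+c/n$, and $|\Delta(h)-\Delta(h')|\le c/n$ on $\Omega$. ∎

**Lemma 5.** *Put $\bar W=\mathbb E\nabla\phi_z$ and $\tilde\phi_z=\phi_z-\langle\bar W,u\rangle$. With probability at least $1-e^{-2L}$, for all $z$ and $j$,*

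$$
|\Delta(\tilde\phi_z)|\lesssim\sqrt{\frac Ln}\sum_{i=1}^C\kappa_i(z)+\frac{CL^2}n,\qquad|\Delta(u_j)|\lesssim\sigma_j\sqrt{\frac Ln}+\frac{L^2}n .
$$

*Proof.* **Step 1: nets.** For $1\le d\le C$, let $\mathcal H_d$ consist of the functions

$$
h=(1-\mathbb E_B)\Big[\log\Big(e^{\theta_0}+\sum_{j\in J}e^{\theta_j+u_j}\Big)-\sum_{j\in B}\beta_ju_j\Big].
$$

Here $B\subseteq J\subseteq[C]$, $|J|=d$, $\beta_j\ge0$, $\sum_j\beta_j\le1$, and $\theta_0=-\infty$ is allowed. These functions are centered and bounded by $F$.

Shifting $\theta$ by a constant does not change $h$, so assume $\max\theta=0$. Raise every entry below $-2\Lambda-L$ to that value. The logarithm changes by at most $Ce^{-L}\le1/n$ on $Q$, and by at most $1+2\|u\|_\infty$ anywhere. By (11), $h$ changes by at most $3/n$ on $Q$.

Next round $\theta$ to a grid of mesh $1/n$, and round $\beta$ down to a grid of mesh $1/(Cn\Lambda)$. This changes $h$ by at most $7/n$ on $Q$. There are at most $(2C)^d$ pairs $(B,J)$, so we obtain a net of size $e^{cdL}$.

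Apply Lemma 4 to each $\mathcal H_d$ and to the class $\{u_j-\mathbb Eu_j\}_j$. Including $\Omega$, the total failure probability is at most $(C+2)e^{-4L}\le e^{-2L}$. This already proves the second claim. The resulting event does not depend on $z$.

**Step 2: chaining.** Fix $z$, and relabel the coordinates so that $\kappa_1\ge\kappa_2\ge\cdots$. For $2^l\le C$, put $B_l=[2^l,2^{l+1})\cap[C]$ and $J_l=B_0\cup\dots\cup B_l$. Then

$$
\tilde\phi_z-\mathbb E\tilde\phi_z=\sum_l(1-\mathbb E_{B_l})\,\mathbb E_{J_l^c}\tilde\phi_z .
$$

Take $B=B_l$, $J=J_l$, $\theta_j=z_j$ and $\beta_j=\bar W_j$. The $l$-th summand is then the average of the corresponding $h\in\mathcal H_{|J_l|}$ over the random value $\theta_0=\log\sum_{j\notin J_l}e^{z_j+u_j}$. Applying (3) in the coordinates of $B_l$ gives

$$
\|h\|_2^2\lesssim\sum_{j\in B_l}\sigma_j^2\,\mathbb E\big[(W_j-\bar W_j)^2\mid\theta_0\big].
$$

By Jensen's inequality, the average of $\|h\|_2$ over $\theta_0$ is $\lesssim(\sum_{j\in B_l}\kappa_j^2)^{1/2}\le2^{l/2}\kappa_{2^l}$.

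Step 1 applies with $D\lesssim2^lL$. So the $l$-th summand contributes $\lesssim2^l\kappa_{2^l}\sqrt{L/n}+2^lL^2/n$ to $|\Delta(\tilde\phi_z)|$. Finally, $\sum_l2^l\kappa_{2^l}\le2\sum_j\kappa_j$ and $\sum_l2^l\le2C$. ∎

### D.2 The Whole Convex Hull

**Proposition 1.** *For any fixed signs, with probability at least $1-e^{-2L}$, every $g\in\mathcal G$ satisfies*

$$
|\Delta(g)|\lesssim\frac{L\,\Sigma(g)}{\sqrt n}+\frac{CL^2}n\le L\sqrt{\frac{C\,V(g)}n}+\frac{CL^2}n .
$$

*Proof.* Let $\gamma=\mathbb E\nabla g$, so that $\|\gamma\|_1\le2$. Up to an additive constant, $g=\sum_i\omega_i\tilde\phi_{z_i}+\langle\gamma,u\rangle$. Lemma 5 gives

$$
|\Delta(g)|\lesssim\sqrt{\frac Ln}\Big(\mathcal K(g)+\sum_j\sigma_j|\gamma_j|\Big)+\frac{CL^2}n .
$$

Let $W^{(i)}=\nabla\phi_{z_i}(u)$. Then $g_j'(u_j)-\gamma_j=\sum_i\omega_i\mathbb E[W_j^{(i)}-\mathbb EW_j^{(i)}\mid u_j]$. By (2) and (3),

$$
\sigma_j|\gamma_j|\lesssim\operatorname{sd}(g_j)+\operatorname{sd}(g_j-\gamma_ju_j)\lesssim\operatorname{sd}(g_j)+\sum_i\omega_i\kappa_j(z_i).
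$$

Summing over $j$ gives $\sum_j\sigma_j|\gamma_j|\lesssim\Sigma(g)+\mathcal K(g)$. Now apply Lemma 3, the inequality $e^{-L}\le1/n$, and (4). ∎

### D.3 Passing to the Empirical Semi-Variance

**Proposition 2.** *Let $\hat V_+(g)=\hat{\mathbb E}(g-\hat{\mathbb E}g)_+^2$. With probability at least $1-e^{-L}$, every $g\in\mathcal G$ satisfies*

$$
|\mathbb Eg-\hat{\mathbb E}g|\lesssim L\sqrt{\frac{C\,\hat V_+(g)}n}+\frac{CL^3}n .
$$

*Proof.* By Proposition 1 with all signs positive, it suffices to prove

$$
V(g)\lesssim\hat V_+(g)+CL^4/n. \tag{12}
$$

Since $V(g)\lesssim1$, we may assume $n\ge C$.

For $v>0$, let $\mathcal G_v=\{g:V(g)\le v^2\}$. Take the signs to be random and apply Proposition 1 conditionally on them. On the exceptional event, use $|g-\mathbb Eg|\le F$ and Cauchy–Schwarz, which costs $\lesssim Le^{-L}$. This gives

$$
\mathbb E\sup_{g\in\mathcal G_v}|\Delta(g)|\lesssim Lv\sqrt{C/n}+CL^2/n .
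$$

Let $\chi(t)=\min(t_+,5\Lambda)^2$, which is $10\Lambda$-Lipschitz. For $g\in\mathcal G_v$, the function $\chi(g-\mathbb Eg)$ takes values in $[0,25\Lambda^2]$ and has variance at most $25\Lambda^2v^2$. Apply (T3) with $x=cL$, together with (T4), to get

$$
\sup_{g\in\mathcal G_v}(\mathbb E-\hat{\mathbb E})\,\chi(g-\mathbb Eg)\lesssim L^2v\sqrt{C/n}+CL^3/n .
$$

The $O(L)$ values $v=2^l/n$ suffice to cover $\mathcal G$. For $c$ large enough, the bound holds at all of them except with probability $e^{-2L}$. Together with Proposition 1, the failure probability is at most $2e^{-2L}\le e^{-L}$.

Given $g$, use the smallest such $v\ge\sqrt{V(g)}$. By (11), $\mathbb E(g-\mathbb Eg)_+^2\le\mathbb E\chi(g-\mathbb Eg)+1/n$. Theorem 1 now yields

$$
V(g)\lesssim\hat{\mathbb E}(g-\mathbb Eg)_+^2+L^2\sqrt{CV(g)/n}+CL^3/n .
$$

Absorbing the middle term into the left side gives $V(g)\lesssim\hat{\mathbb E}(g-\mathbb Eg)_+^2+CL^4/n$.

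Finally, $\hat{\mathbb E}(g-\mathbb Eg)_+^2\le2\hat V_+(g)+2(\hat{\mathbb E}g-\mathbb Eg)^2$. The last square is $\lesssim CL^4/n$, by Proposition 1, $V(g)\lesssim1$ and $n\ge C$. This proves (12). ∎

## Appendix E. Proof of the Main Results

**Proof of Theorem 2.** Let $M_k$ count the draws with $\xi_m=k$, and put $\hat p_k=M_k/M$. Use Chernoff's inequality with relative error $\sqrt{6L/(Mp_k)}\le\frac12$. Except with probability $2Ke^{-2L}$, all $k$ satisfy

$$
\hat p_k\ge p_k/2,\qquad|\hat p_k-p_k|\le\sqrt{12L\hat p_k/M}.
$$

Conditionally on the indices, apply Proposition 2 to each component with $n=M_k$. The total failure probability is at most $2Ke^{-2L}+Ke^{-L}\le\delta/2$. None of these events involves $f$ or $\mathcal S$.

Consider the average training loss of expert $k$ within its own component. Let $R_k$, $\hat R_k$ and $\hat V_{+,k}$ be its mean, empirical mean and empirical semi-variance. Put $d_k=\hat R_k-\hat R$. Then

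$$
R_{\mathcal S}-\hat R=\sum_kp_k(R_k-\hat R_k)+\sum_k(p_k-\hat p_k)d_k .
$$

Proposition 2 and Cauchy–Schwarz give

$$
|R_{\mathcal S}-\hat R|\lesssim L\sqrt{\frac{KC\,U}M}+\frac{KCL^3}M,\qquad U=\sum_k\hat p_k(\hat V_{+,k}+d_k^2).
$$

It remains to show $U\lesssim\hat V_\star$. The law of total variance gives $U\le\hat V$. For the semi-variance, the inequality $(t-\hat R_k)_+^2\le2(t-\hat R)_+^2+2d_k^2$ gives

$$
U\le2\hat V_++3\sum_k\hat p_kd_k^2 .
$$

By Jensen's inequality, $\sum_k\hat p_k(d_k)_+^2\le\hat V_+$. Since $\sum_k\hat p_kd_k=0$, it follows that $\sum_k\hat p_k(d_k)_-=\sum_k\hat p_k(d_k)_+\le\hat V_+^{1/2}$. Hence

$$
\sum_k\hat p_k(d_k)_-^2\le\frac{\hat V_+}{\min_k\hat p_k}\le\frac{2\hat V_+}{p_{\min}} .
$$

Thus $U\lesssim\hat V_+/p_{\min}$. ∎

**Proof of Theorem 3.** The loss is nonnegative and 2-Lipschitz in the logits for the supremum norm. So $\min(\bar\ell_f,\rho)$ lies in $[0,\rho]$ and is 2-Lipschitz in $f$. Apply Hoeffding's inequality and a union bound over the cover. With probability at least $1-\delta/2$, all $f\in\mathcal F$ satisfy

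$$
\mathbb E_{\mathcal D}\min(\bar\ell_f,\rho)\le R_{\mathcal S}(f)+\rho\sqrt{\frac{\nu\log(rN)+\log(2/\delta)}{2N}}+\frac4N .
$$

Add $\mathbb E_{\mathcal D}(\bar\ell_f-\rho)_+$ to both sides and apply Theorem 2. ∎

## Appendix F. Proof of Theorem 4

Here $X_j=Z_j^{-2}$ with independent standard normal $Z_j$. This law is $\frac12$-stable: a sum of $k$ independent copies is distributed as $k^2X$. For an example with label $C$, a set $A\subseteq[C-1]$ and $\tau>0$, suitable logits give the loss

$$
g_A=\log\Big(1+\frac{\sum_{j\in A}X_j}{\tau X_C}\Big).
$$

The logits outside $A\cup\{C\}$ equal $-\infty$. By dominated convergence, sufficiently negative finite values give the same conclusions. View the sampled values $X_j^{(m)}$ as a matrix with $M$ rows and $C$ columns.

**Part (a).** It suffices to treat $\eta=1$. For other $\eta$, let this example make up a fraction $\eta$ of $\mathcal S$, and give the remaining examples zero loss.

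Put $k=\lfloor(C-1)/2\rfloor$, $\tau=k^2$ and $q=\Pr(X>\tau)\in[0.4/k,\,0.8/k]$. Split the first $2k$ columns into pairs. From each pair, put into $A$ the column with fewer entries above $\tau$, breaking ties by index.

The two counts $N_1,N_2$ in a pair are independent $\mathrm{Bin}(M,q)$ variables. Their difference has variance $v=2Mq(1-q)\gtrsim1$ and fourth moment at most $v+3v^2$. By Hölder's inequality, $\mathbb E|N_1-N_2|\gtrsim\sqrt v$. A given entry of the selected column therefore exceeds $\tau$ with a probability $\tilde q$ satisfying

$$
q-\tilde q=\frac{\mathbb E|N_1-N_2|}{2M}\gtrsim\frac1{\sqrt{kM}} .
$$

Within a row, the selected entries are independent of each other and of $X_C$. Selection does not change their conditional laws above and below $\tau$. Let $H(s)$ be the mean of $g_A$ when the entries have these conditional laws and exceed $\tau$ with probability $s$. Then $\mathbb E[R_{\mathcal S}-\hat R]=H(q)-H(\tilde q)$.

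The derivative $H'(s)$ is $k$ times the expected increase in $g_A$ when one entry is switched from below $\tau$ to above $\tau$. This increase is always nonnegative. It is at least $\log(4/3)$ when three independent events occur:

- The new entry is at least $2\tau$. This has conditional probability at least $1/\sqrt2$.
- The other selected entries sum to at most $\tau$. For $s\le q$, stability and stochastic domination give probability at least $\Pr(X\le1)>0.3$.
- $X_C\le1$. This has probability greater than $0.3$.

Thus $H'(s)\gtrsim k$ on $[\tilde q,q]$, and $\mathbb E[R_{\mathcal S}-\hat R]\gtrsim\sqrt{k/M}\gtrsim\sqrt{C/M}$. Stochastic domination also gives $\mathbb E\hat V\le\mathbb E\log^2(1+X_1/X_C)$, which is a finite absolute constant.

**Part (b).** Let $\mathcal S$ consist of the single example, and put $\tau=M^2/\eta^2$. Let $A$ contain every column $j<C$ whose entries are all at most $M^2$. Since $\Pr(X>M^2)\le0.8/M$, we have $\mathbb E|A|\ge(C-1)/5$.

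Put $s=\eta|A|/M\le1$. On a fresh draw, $g_A$ is distributed as $\log(1+s^2Z_C^2/Z_1^2)$. This is at least $\log2$ with probability $\frac2\pi\arctan s\ge s/2$. Hence $\mathbb ER_{\mathcal S}\ge\eta C/(25M)$.

On every sampled row,

$$
0\le g_A\le\tau^{-1}Z_C^2\sum_{j<C}X_j\mathbf 1\{X_j\le M^2\}.
$$

The density of $X$ is at most $(2\pi)^{-1/2}x^{-3/2}$. So each truncated variable has mean at most $M$ and second moment at most $M^3$. Therefore

$$
\mathbb E\hat R\le\eta^2\frac CM,\qquad\mathbb E\hat V\le3\eta^4\,\frac{CM^3+C^2M^2}{M^4}\le6\eta^4\frac CM .
$$

For $\eta\le1/50$, we obtain $\mathbb E[R_{\mathcal S}-\hat R]\ge\eta C/(50M)$. ∎
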